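# Minimax simulation cost of likelihood-free inference in Hölder-smooth models when summary statistics converge at heterogeneous rates

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

*Likelihood-free* methods approximate a posterior distribution using only simulations from the model. They include approximate Bayesian computation (ABC) (Pritchard et al., 1999) and its sequential versions (Sisson et al., 2007), synthetic likelihood (Wood, 2010), Gaussian process surrogates (Gutmann and Corander, 2016) and neural posterior estimation (Papamakarios and Murray, 2016). Most of them compress each data set into a few summary statistics, and their expense is usually measured by the number of data sets simulated.

Large-sample theory has studied these methods one at a time. Frazier et al. (2018) and Li and Fearnhead (2018a,b) relate the accuracy and acceptance rate of ABC to its tolerance. Frazier et al. (2024) give sufficient budgets for one-round neural methods, and Nguyen (2026) gives sufficient budgets for ABC in nonparametric problems. Experiments suggest that simulating in several adaptive rounds saves work (Lueckmann et al., 2021). None of these results says how many simulations are necessary, or how much an extra round can save.

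Lawless et al. (2023) point out that realistic summaries converge at different rates, and that some do not converge at all. In their setting each slow statistic typically lowers the order of the ABC acceptance probability, while an oracle linear correction reduces an error of order $\epsilon$ to one of order $\epsilon^2$. Two questions follow. Is the cost of heterogeneous rates a defect of accept/reject ABC, or must every method pay it? And how far can regression reduce it?

We answer both questions for a nonparametric class of models with a bounded $d$-dimensional parameter. The summaries fluctuate around an unknown function of Hölder smoothness $s>1$. Of its coordinates, $d$ determine the parameter with a Lipschitz inverse. Their rates are $v_1\ge\dots\ge v_d\ge1$, and no other statistic is faster than $v_1$. The rescaled noise is unknown, has $d+1$ moments and satisfies a continuity condition in total variation.

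The task is to approximate the posterior given all the summaries, to a fixed total variation error on average over the prior predictive distribution. We find the minimax number of simulations over all methods, up to constant factors, for every fixed number of rounds. With no limit on the rounds it is of order

$$\log\log (ev_1)+\prod_{j=1}^d\max\Big(1,\frac{v_1^{1/s}}{v_j}\Big).$$

The rates of the additional statistics do not appear, and their number affects only the constants. Heterogeneity has an unavoidable cost once $v_1$ is much larger than $v_d^s$. If the $d$ identifying statistics are the fastest ones, we also show that a single approximate posterior draw needs only polylogarithmically many simulations, even where approximating the whole posterior needs polynomially many.

Our algorithms alternate local regression with the elimination of parameter values, and they are not told the rates. Their ingredients have precedents. Elimination in waves comes from history matching (Craig et al., 1997; Wilkinson, 2014). Regression entered ABC with Beaumont et al. (2002), and regression of summaries on parameters with Leuenberger and Wegmann (2010). Prangle (2017) rescales statistics adaptively. The closest complexity results are those of Bachoc et al. (2021), who approximate a level set of a noiseless function by local approximation and bisection. Doubly logarithmic iteration counts are classical in root finding (Traub, 1964), and round-by-round lower bounds appear in batched bandits (Perchet et al., 2016).

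Section 2 gives the model and assumptions. Section 3 states the minimax costs, and Section 4 gives algorithms that attain them. Section 5 works through an example and Section 6 discusses limitations. All proofs are in the appendix.

## 2 Background

The parameter lies in $\Theta=[0,1)^d$ and has a known prior density $\pi\le L$. Data $z\sim P_\theta$ are summarized by $\eta(z)\in\mathbb R^k$, where $k\ge d$. We write

$$\eta(z)=b(\theta)+D^{-1}Z,\qquad D=\operatorname{diag}(v_1,\dots,v_k),$$

where $Z$ has density $f(\cdot\mid\theta)$. The statistics are labelled so that

$$v_1\ge\dots\ge v_d\ge1,\qquad 1\le v_j\le v_1\quad(j>d).\tag{1}$$

A statistic with $v_j=1$ does not converge. The rates, $b$ and $f$ may all depend on the sample size $n$, which we omit because our bounds hold for every $v$. Throughout, $\|\cdot\|$ is the maximum norm and $\underline s=\lceil s\rceil-1$.

**Assumption 1.** For some $s>1$, each $b_j$ has partial derivatives of orders $0,\dots,\underline s$ bounded by $L$. Those of order $\underline s$ are Hölder continuous with exponent $s-\underline s$ and constant $L$.

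**Assumption 2.** For all $\theta,\theta'$, we have $\max_{j\le d}|b_j(\theta)-b_j(\theta')|\ge\|\theta-\theta'\|/L$.

**Assumption 3.** For all $\theta$, we have $E_\theta\|Z\|^{d+1}\le L$.

**Assumption 4.** There is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for all $t,\theta,\theta'$,

$$\int|f(u+t\mid\theta')-f(u\mid\theta)|\,du\le\omega(\|t\|+\|\theta-\theta'\|).$$

Let $\mathcal M(v)$ be the class of pairs $(b,f)$ satisfying these assumptions. We call $d,k,s,L,\omega$ the *class constants*. We take $L\ge3$, with $L$ and $\omega$ large enough for the standard Gaussian density to satisfy Assumptions 3 and 4.

**Remark 1.** The noise need not be centred or asymptotically Gaussian. Its coordinates may be dependent, and its density may be discontinuous, as happens for extremes. Assumption 2 may use slow statistics, whereas the rank condition of Lawless et al. (2023) concerns the fast ones alone. On the other hand, Assumption 2 is global, and Assumption 4 excludes discrete summaries.

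**Example 1.** Let $d=2$ and $z_i=g_1(\theta)+g_2(\theta)E_i$, with independent standard exponential variables $E_i$. Suppose that $(g_1,g_2)$ is $s$-Hölder with a Lipschitz inverse, and that $g_2$ is bounded below by a positive constant. Using disjoint parts of the sample, let $\eta_1$ be the minimum of $n$ observations, $\eta_2$ the mean of $n'\le n$ observations, and $\eta_3,\dots,\eta_k$ single observations. Then

$$v=(n,\sqrt{n'},1,\dots,1),\qquad b=(g_1,\,g_1+g_2,\,g_1,\dots,g_1).$$

The coordinates of $Z/g_2(\theta)$ are independent and log-concave, with variance one and mean zero or one. Such densities are unimodal and have a common exponential envelope. They therefore form a relatively compact subset of $L^1$, on which translations and dilations act equicontinuously. Hence all four assumptions hold with constants independent of $n$ and $n'$.

We observe $x=\eta(y)$, where $\theta_0\sim\pi$ and $y\sim P_{\theta_0}$. Let $p(x\mid\theta)$ be the density of the summary, $p(x)$ its marginal density and $\Pi(\cdot\mid x)$ the posterior.

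A *method* is a possibly randomized procedure that is given $x$, $v$, $\pi$ and the class constants, but not $b$ or $f$. In each *round* it chooses a list of parameter values, using everything seen so far. It then receives an independent simulated summary at each of them, and each of these counts as one *call*. At the end it returns a probability measure $\widehat\Pi$ on $\Theta$. Its *risk* is

$$E\,\mathrm{TV}\big(\widehat\Pi,\Pi(\cdot\mid x)\big),$$

where total variation takes values in $[0,1]$ and the expectation covers $x$, the simulations and the randomization.

Let $\mathcal C_R(v,\delta)$ be the least integer $N\ge1$ for which some method with at most $R$ rounds and at most $N$ calls has risk at most $\delta$ throughout $\mathcal M(v)$. Reference-table and amortized methods have $R=1$. We write $\mathcal C_\infty$ when the number of rounds is unrestricted.

## 3 Main theorems

For $0\le a\le1$ and $0<h\le1$, define

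$$\Phi(a,h)=\prod_{j=1}^d\Big(1\vee\frac{a\vee v_j^{-1}}{h}\Big).$$

A *ladder* is a sequence $1=h_0\ge h_1\ge\dots\ge h_R=v_1^{-1/s}$. Set

$$N_R(v)=\min_{\text{ladders}}\ \max_{1\le r\le R}\Phi(h_{r-1}^s,h_r),\qquad N_\infty(v)=\Phi(0,v_1^{-1/s})=\prod_{j=1}^d\Big(1\vee\frac{v_1^{1/s}}{v_j}\Big).$$

These quantities have a simple meaning. If $b$ is known to accuracy $a$, the parameters compatible with $x$ lie in a curved box with sides $a\vee v_j^{-1}$. A grid of mesh $h$ on this box has about $\Phi(a,h)$ points, and simulating on it improves the accuracy to $h^s$. The final accuracy must match the fastest statistic. Our first theorem says that this strategy is optimal.

**Theorem 3.1.** *Fix $R\ge1$ and $\delta\in(0,1)$. There are constants $c,C>0$, depending only on $R$, $\delta$ and the class constants, such that for all rates satisfying (1), the cost over the class defined by Assumptions 1–4 satisfies*

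$$c\,N_R(v)\le\mathcal C_R(v,\delta)\le C\,N_R(v).$$

Since $\delta$ is arbitrary, $N_R(v)$ is a threshold. The minimax risk with $N$ calls tends to $0$ if $N/N_R(v)\to\infty$, and to $1$ if $N/N_R(v)\to0$.

Lemma 7.5 evaluates the threshold in several cases. One round always costs $N_1(v)=v_1^{d/s}$. If $v_1\le v_d^s$, then

$$N_R(v)=v_1^{\,d/(s+s^2+\dots+s^R)}.\tag{2}$$

If $v_1>v_d^s$, the benefit of further rounds eventually stops:

$$N_R(v)=N_\infty(v)\quad\text{whenever}\quad s^R\ge\frac{d\log v_1}{\log N_\infty(v)}.\tag{3}$$

Our second theorem allows each call to depend on all earlier ones.

**Theorem 3.2.** *Fix $\delta\in(0,1)$. There are constants $c,C>0$, depending only on $\delta$ and the class constants, such that for all rates satisfying (1), the cost over the class defined by Assumptions 1–4 satisfies*

$$c\,\{\log\log(ev_1)+N_\infty(v)\}\le\mathcal C_\infty(v,\delta)\le C\,\{\log\log(ev_1)+N_\infty(v)\}.$$

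The term $N_\infty(v)$ is due to heterogeneity. The fastest statistic confines the posterior to a thin sheet, whose extent is set by the slower statistics. Smoothness determines the position of the sheet to the required accuracy only over distances of order $v_1^{-1/s}$. Each patch of that size therefore needs its own simulations.

**Remark 2.** Both lower bounds are proved with known standard Gaussian noise. The proofs are unchanged if a call at $\theta$ also returns $b(\theta)$ and all its derivatives exactly. Control of the random seed or automatic differentiation therefore cannot improve these orders.

## 4 Local polynomial regression correction

A *dyadic number* is one of $1,\frac12,\frac14,\dots$. A *cube* of dyadic side $h$ is a cell of the regular partition of $\Theta$ with mesh $h$. In each cube we place a rescaled copy of a fixed interior tensor grid of $q=\lceil s\rceil^d$ nodes.

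To *fit* a cube $Q$, simulate $m$ summaries at each node and average them. Let $\hat b_Q$ be the tensor-product polynomial that interpolates these averages. Let $\eta^1,\dots,\eta^m$ be the summaries simulated at the first node, $\theta_Q$. Given scales $\sigma_j>0$ and a tolerance $\epsilon\in(0,1)$, define for $\theta\in Q$

$$\hat p_Q(x\mid\theta)=\frac1m\sum_{i=1}^m\prod_{j=1}^k\frac{\mathbf 1\{|\eta^i_j+\hat b_{Q,j}(\theta)-\hat b_{Q,j}(\theta_Q)-x_j|\le\epsilon\sigma_j\}}{2\epsilon\sigma_j}.\tag{4}$$

This is an ABC likelihood in which regression has moved the simulated summaries from $\theta_Q$ to $\theta$. It is a probability density in $x$.

**Algorithm 1** (regression and elimination, with tuning constants $B,\epsilon,m$).

1. Simulate twice at one parameter value, and let $\sigma_j$ be the absolute difference of the two $j$th coordinates. Let $h_\sigma$ be the largest dyadic number with $h_\sigma^s\le\epsilon\min(1,\sigma_1,\dots,\sigma_k)$. Set $S_0=\Theta$.
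2. For $r=1,\dots,R$, fit every cube of side $h_r$ that meets $S_{r-1}$. With $\lambda_r=R-r+1$, let $S_r$ consist of the points $\theta$ of these cubes $Q$ for which
$$|\hat b_{Q,j}(\theta)-x_j|\le B(h_r^s+\lambda_r\sigma_j)\quad\text{for all }j\le k.\tag{5}$$
3. Using the fits of the last round, return the distribution proportional to $\pi(\theta)\hat p_Q(x\mid\theta)\mathbf 1_{S_R}(\theta)$. Return the prior if this function has integral zero.

The sides $h_r$ are chosen by one of two rules.

- **Budget rule**, with $R$ and $N$ given. Let $h_1$ be the smallest dyadic number with $h_1^{-d}\le N$, and put $h_*=h_1\wedge h_\sigma$. Let $h_{r+1}$ be the smallest dyadic number in $[h_*,h_r]$ for which at most $N$ cubes meet $S_r$. The value $h_r$ always qualifies.
- **Free rule.** Put $h_1=1$ and $h_*=h_\sigma$. Let $h_{r+1}$ be the maximum of $h_*$ and the largest dyadic number not exceeding $h_r^s/2$. Let $R$ be the first index with $h_R=h_*$.

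Under either rule $h_1$ does not depend on $\sigma$, so Step 1 can be included in the first round.

**Theorem 4.1.** *Fix $\delta\in(0,1)$. There are $B,\epsilon,m$, depending only on $\delta$ and the class constants, such that under (1) and Assumptions 1–4, Algorithm 1 has risk at most $\delta$ in each of the following cases.*

*(a) It uses the budget rule with $R$ rounds and $N\ge C_RN_R(v)$. It then makes at most $2+RqmN$ calls.*

*(b) It uses the free rule, and stops and returns the prior if it would exceed $N$ calls, where $N\ge C\{\log\log(ev_1)+N_\infty(v)\}$.*

*The constants $C$ and $C_R$ depend only on $\delta$ and the class constants, and $C_R$ also on $R$.*

The algorithm does not use the rates. It treats the $k$ statistics symmetrically, so it also does not need to know which of them identify $\theta$. When $s=2$, each round turns a mesh $h$ into an accuracy $h^2$. This parallels the gain from $\epsilon$ to $\epsilon^2$ in Lawless et al. (2023), and Theorem 3.1 shows that repeating this gain is optimal.

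A single draw requires only one patch of the posterior. We select that patch with the random descent of Knuth (1975). Meeds and Welling (2015) also solve a separate search problem for each draw, but they fix the simulator's random seed, which we do not.

**Algorithm 2** (one draw). Perform Step 1 of Algorithm 1 and take the sides given by the free rule. Run $J$ independent descents, each starting from $Q_1=\Theta$, as follows.

1. For $r=1,\dots,R$, fit $Q_r$ and define $S_r\subset Q_r$ by (5) with $\lambda_r=1$. If $r<R$, choose $Q_{r+1}$ uniformly among the $n_r$ cubes of side $h_{r+1}$ that meet $S_r$. If $n_r=0$, stop with weight zero.
2. Give the descent weight $w=n_1\cdots n_{R-1}\int_{S_R}\pi(\theta)\hat p_{Q_R}(x\mid\theta)\,d\theta$. If $w>0$, draw $\vartheta\in S_R$ with density proportional to the integrand.

Return one of the draws with probability proportional to its weight, or a prior draw if all weights vanish.

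**Theorem 4.2.** *Suppose that (1) and Assumptions 1–4 hold, and that $v_j\le v_d$ for all $j>d$. For each $\delta\in(0,1)$, Algorithm 2 can be tuned without knowledge of $v$ so that the conditional law $\mathcal L_x$ of its output given $x$ satisfies*

$$E\,\mathrm{TV}\big(\mathcal L_x,\Pi(\cdot\mid x)\big)\le\delta.$$

*With probability at least $1-\delta$ it makes at most $C\{\log(ev_1)\}^C$ calls, where $C$ depends only on $\delta$ and the class constants.*

This is consistent with Theorem 3.2. The law $\mathcal L_x$ averages over the simulations, and each further draw requires new ones. A fitted posterior $\widehat\Pi$ must be accurate after simulation has ended.

## 5 Worked example

Take $d=s=2$ and the rates of Example 1, with any fixed number of non-converging statistics. The table gives the order of the minimax cost over $\mathcal M(v)$.

| $(v_1,v_2)$ | $R=1$ | $R=2$ | $R=3$ | unrestricted |
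|---|---|---|---|---|
| $(n,n^{1/2})$ | $n$ | $n^{1/3}$ | $n^{1/7}$ | $\log\log n$ |
| $(n,n^{1/4})$ | $n$ | $n^{3/8}$ | $n^{1/4}$ | $n^{1/4}$ |
| $(n,1)$ | $n$ | $n^{1/2}$ | $n^{1/2}$ | $n^{1/2}$ |

The entry $n^{3/8}$ follows from Lemma 7.5, because the ladder $(1,n^{-3/16},n^{-1/2})$ has this cost in both rounds. The other entries follow from $N_1(v)=v_1^{d/s}$, (2), (3) and Theorem 3.2.

The first row combines a sample extreme with a sample mean. Here sequential simulation reduces the cost from $n$ to $\log\log n$. The second row uses the pair of rates in the post-processing experiment of Lawless et al. (2023), now with two parameters. Three rounds already attain the optimal order, which is polynomial. In every row, one draw costs at most a power of $\log n$.

## 6 Discussion

Slow statistics have two different effects. Those added to an identifying set do not change the order of the optimal cost, so their effect on the order of the acceptance rate is specific to accept/reject ABC. Those needed for identification can force every method to trace a long and thin posterior, at cost $N_\infty(v)$.

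Several limitations remain. The risk is averaged over the prior predictive distribution, rather than bounded at each $\theta_0$. The lower bounds concern the worst model in the class, and a model with known structure can be cheaper. We count simulator calls and not arithmetic operations. The algorithms use the class constants, including $s$. Finally, we have not optimized the dependence on $\delta$ and $k$. The density estimate (4) suffers from the usual curse of dimension, so the constants can be large.

## 7 Appendix

The constants $c,C$ may change from line to line. They depend on $\delta$ and the class constants, and never on $v$ or the model. Dependence on $R$ is shown by a subscript.

### 7.1 Statements of lemmas

**Lemma 7.1.** *Let $Q$ be a cube of side $h$, let $t_1,\dots,t_d>0$, and put $A=\{\theta\in Q:|b_j(\theta)-x_j|\le t_j\text{ for }j\le d\}$. For dyadic $h'\le h$, the set $A$ meets at most*

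$$C\prod_{j\le d}\Big(1\vee\frac{h\wedge t_j}{h'}\Big)$$

*cubes of side $h'$. Moreover, $\operatorname{vol}(A)\le C\prod_{j\le d}(h\wedge t_j)$.*

**Lemma 7.2.** *Let $\Omega_M=\{M^{-1}\le v_j\sigma_j\le M\text{ for all }j\}$. Then $P(\Omega_M)\to1$ as $M\to\infty$, uniformly over $v$ and $\mathcal M(v)$.*

For a fitted cube $Q$, let $W_Q$ be the maximum over its nodes of the norm of the average of the $m$ noise vectors $Z$ at that node.

**Lemma 7.3.** *There are $C_0$ and $\Lambda$, depending only on $d,s,L$, such that on every fitted cube $Q$ of side $h$,*

$$|\hat b_{Q,j}-b_j|\le C_0h^s+\Lambda W_Q/v_j.$$

*Moreover, $EW_Q^{d+1}\le qL$ and $P(W_Q>L+1)\le qkL/m$.*

**Lemma 7.4.** *For every $M\ge1$ and $\beta>0$ there are $\epsilon\in(0,1)$ and $m_0$, depending only on $M$, $\beta$ and the class constants, with the following property. If $m\ge m_0$, if $\sigma$ is fixed and satisfies $\Omega_M$, and if $Q$ has side at most $h_\sigma$, then*

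$$E\int|\hat p_Q(x\mid\theta)-p(x\mid\theta)|\,dx\le\beta\quad\text{for every }\theta\in Q.$$

**Lemma 7.5.** *There is a ladder $(g_r)$ on which $\Phi(g_{r-1}^s,g_r)$ is constant in $r$. On any such ladder this constant is $N_R(v)$, and either $N_R(v)=N_\infty(v)$ or $g_r\le g_{r-1}^s$ for all $r$. Also $N_1(v)=v_1^{d/s}$, and (2) and (3) hold under their stated conditions.*

**Lemma 7.6.** *For each $\delta\in(0,1)$ there are $c_1,c_2\in(0,1)$, independent of $R$ and $v$, with the following property. Let $\ell_1\ge\dots\ge\ell_R$ be dyadic. Put $a_0=1$ and $a_r=c_1^r\ell_r^s$, and suppose that $a_Rv_1\ge1/c_2$. A method has risk greater than $\delta$ at some model in $\mathcal M(v)$ if either*

*(i) it makes at most $N\le c_2\Phi(0,\ell_R)$ calls, in any number of rounds; or*

*(ii) it uses at most $R$ rounds of at most $N$ calls each, and*

$$N\sum_{r=1}^R\frac{\ell_r^d}{\prod_{j\le d}(a_{r-1}\vee v_j^{-1})}\le c_2.$$

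### 7.2 Proof of Theorem 3.1

The upper bound is Theorem 4.1(a). For the lower bound, we first show that

$$\mathcal C_\infty(v,\delta)\ge cN_\infty(v).\tag{6}$$

Choose $A\ge1$ with $c_1A^s\ge1/c_2$. If $Av_1^{-1/s}>1$, then $N_\infty\le A^d$, and (6) follows from $\mathcal C_\infty\ge1$. Otherwise let $\ell_1$ be the smallest dyadic number at least $Av_1^{-1/s}$. Then $a_1v_1\ge1/c_2$ and $\Phi(0,\ell_1)\ge(2A)^{-d}N_\infty$. Lemma 7.6(i), applied with this single side, gives (6).

This proves the theorem when $N_R=N_\infty$. Otherwise, the ladder of Lemma 7.5 has $g_r\le g_{r-1}^s$, so that

$$N_R=g_r^{-d}\prod_{j\le d}(g_{r-1}^s\vee v_j^{-1})\quad\text{for every }r.$$

Choose $A_R\ge1$ with $c_1^RA_R^s\ge1/c_2$. If $A_Rg_1>1$, then $N_R=g_1^{-d}\le A_R^d$ and the bound is trivial. If not, let $\ell_r$ be the smallest dyadic number at least $A_Rg_r$. Then $a_r\ge g_r^s$ for all $r\ge0$, and $a_Rv_1\ge1/c_2$. The sum in Lemma 7.6(ii) is at most $R(2A_R)^d/N_R$. Hence

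$$\mathcal C_R(v,\delta)\ge\frac{c_2N_R}{R(2A_R)^d}.\qquad\square$$

### 7.3 Proof of Theorem 3.2

The upper bound is Theorem 4.1(b). Given (6), it remains to prove that $\mathcal C_\infty\ge c\log\log(ev_1)$.

A method with $N$ calls can be run as $R=N$ rounds of at most one call. Define $\ell_r$ recursively as the largest dyadic number not exceeding $c_22^{-r}a_{r-1}$, with $a_r$ as in Lemma 7.6. These sides decrease, and the sum in part (ii) is at most $\sum_r(\ell_r/a_{r-1})^d\le c_2$. If the method has risk at most $\delta$ throughout the class, the lemma therefore forces $a_Nv_1<1/c_2$.

The recursion gives $\log(1/a_r)\le s\log(1/a_{r-1})+Cr$, so

$$\log(1/a_N)\le Cs^N\sum_{r\ge1}rs^{-r}\le Cs^N.$$

Thus $\log(ev_1)\le Cs^N$. Since $N\ge1$, this implies $N\ge c\log\log(ev_1)$. $\square$

### 7.4 Proof of Theorem 4.1

Put $\beta=\delta/5$. Choose $M\ge L+1$ so that $P(\Omega_M^c)\le\beta$ and $2qL/M^2\le\beta$. Then also $P_\theta(\|Z\|>M)\le\beta$. Set $B=C_0+(\Lambda+1)M^2$, and take $\epsilon$ and $m=m_0$ from Lemma 7.4.

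We condition on a value of $\sigma$ satisfying $\Omega_M$ and show that the conditional risk is at most $4\beta$. The quantities $R$ and $h_*$ are now deterministic, and

$$h_\sigma\ge c_*v_1^{-1/s},\qquad c_*=\tfrac12(\epsilon/M)^{1/s}.\tag{7}$$

Imagine a table containing an independent fit for every round and every cube, generated independently of $(\theta_0,x)$. The algorithm reads only the entries it needs. For the free rule, we define the sets $S_r$ by the run without the limit on calls. A run is *complete* if $h_R=h_*$ in case (a), or if it needs at most $N$ calls in case (b).

*Step 1: reduction to two probabilities.* Let $\hat p(x\mid\theta)$ be (4) for the round-$R$ table entry of the cube of side $h_*$ containing $\theta$. This is defined whether or not the entry is read. Put

$$\tilde p(x\mid\theta)=\hat p(x\mid\theta)\,\mathbf 1\{\theta\in S_R\text{ and the run is complete}\}.$$

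For nonnegative functions $g,\tilde g$ with positive integrals, the total variation distance between their normalizations is at most $\int|g-\tilde g|/\int g$. Therefore

$$p(x)\,\mathrm{TV}\big(\widehat\Pi,\Pi(\cdot\mid x)\big)\le\int\pi(\theta)|\tilde p(x\mid\theta)-p(x\mid\theta)|\,d\theta.$$

This also holds when $\int\pi\tilde p=0$, because the right side is then $p(x)$. We integrate over $x$ and the table, using $|\hat p\mathbf 1_A-p|\le|\hat p-p|+p\mathbf 1_{A^c}$. By Lemma 7.4, the risk is at most

$$\beta+P(\theta_0\notin S_R)+P(\text{the run is not complete}).\tag{8}$$

*Step 2: the true parameter survives.* Suppose that the observed noise has norm at most $M$ and that $\theta_0\in S_{r-1}$. The cube $Q$ of side $h_r$ containing $\theta_0$ is then fitted in round $r$. If $W_Q\le M\lambda_r$, Lemma 7.3 gives

$$|\hat b_{Q,j}(\theta_0)-x_j|\le C_0h_r^s+(\Lambda+1)M\lambda_r/v_j\le B(h_r^s+\lambda_r\sigma_j),$$

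so $\theta_0\in S_r$. The round-$r$ entries are independent of $(\theta_0,x)$ and of earlier rounds. By Markov's inequality,

$$P(\theta_0\notin S_R)\le\beta+\sum_{r=1}^R\frac{qL}{(M\lambda_r)^2}\le2\beta.$$

*Step 3: few cubes survive.* Condition on $x$ and on the rounds before $r$, and put $t_j=h_r^s\vee(\lambda_r/v_j)$. For a cube $Q'$ of side $h'\le h_r$, let

$$u(Q')=\inf_{\theta\in Q'}\max_{j\le d}\frac{|b_j(\theta)-x_j|}{t_j}.$$

Let $Q$ be the cube of side $h_r$ containing $Q'$. By (5) and Lemma 7.3, $Q'$ can meet $S_r$ only if $u(Q')\le C(1+W_Q)$. This has probability at most $C\{1\vee u(Q')\}^{-d-1}$.

By Lemma 7.1 applied to $\Theta$, at most $C2^{id}\prod_{j\le d}(1\vee t_j/h')$ cubes of side $h'$ have $u(Q')<2^i$. Summing over $i\ge0$ gives the conditional bound

$$E\,\#\{\text{cubes of side }h'\text{ meeting }S_r\}\le C\prod_{j\le d}\Big(1\vee\frac{h_r^s\vee(\lambda_r/v_j)}{h'}\Big).\tag{9}$$

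*Step 4: the budget rule.* Take the ladder $(g_r)$ of Lemma 7.5, and let $g_r'$ be the largest dyadic number not exceeding $c_*g_r$. We show that, with high probability,

$$h_r\le g_r'\vee h_*\quad\text{for all }r.\tag{10}$$

It holds for $r=1$ when $N\ge(2/c_*)^dN_R$, since $(g_1')^{-d}\le(2/c_*)^dN_R$.

Suppose it holds for some $r<R$, and put $h'=g_{r+1}'\vee h_*$. If $h_r\le h'$, it holds for $r+1$. Otherwise $h_r>h_*$, and so $h_r\le g_r$. The right side of (9) is then at most $C(2R/c_*)^dN_R$. By Markov's inequality, except with probability $C(2R/c_*)^dN_R/N$, at most $N$ cubes of side $h'$ meet $S_r$. In that case $h_{r+1}\le h'$.

Thus (10) holds with probability at least $1-\beta$ when $N\ge C_RN_R$. By (7) we have $g_R'\le h_\sigma$, so (10) implies $h_R\le h_\sigma\wedge h_1=h_*$. The run is then complete.

*Step 5: the free rule.* Before $h_*$ is reached, $\log_2(1/h_{r+1})\ge s\log_2(1/h_r)+1$. Together with (7), this gives

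$$R\le C\{1+\log\log(ev_1)\}.\tag{11}$$

Let $\Psi(u)=\prod_{j\le d}(1\vee u/v_j)$ and $u_r=\lambda_r/h_{r+1}$ for $r<R$. Since $h_{r+1}\ge h_r^s/4$, (9) bounds the expected number of cubes fitted in round $r+1$ by $C\Psi(u_r)$.

We have $\lambda_{r-1}/\lambda_r\le3/2$ and $h_{r+1}\le h_r/2$, so $u_{r-1}\le\frac34u_r$. Also $u_{R-1}=2/h_*\le Cv_1^{1/s}$. For $0<t\le1$ we have $\Psi(tu)\le1+t\Psi(u)$, because if $\Psi(tu)>1$ then at least one factor has been multiplied by $t$.

The expected number of calls is therefore at most $C(R+N_\infty)$. By (11) and Markov's inequality, the run is complete with probability at least $1-\beta$ under the condition in (b).

In both cases (8) is at most $4\beta$. $\square$

### 7.5 Proof of Theorem 4.2

Put $\beta=\delta/11$ and choose $M,B,\epsilon,m_0$ as in Section 7.4. Take $m=m_0\vee\lceil RqkL/\beta\rceil$. Condition on a value of $\sigma$ satisfying $\Omega_M$, and write $V=\prod_{j>d}v_j$.

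*Step 1: the mean of a descent.* Give each descent its own table of fits. Let $S$ be the final set that Algorithm 1 would obtain from this table, using the free rule with $\lambda_r=1$. The factor $n_1\cdots n_{R-1}$ is the reciprocal of the probability of the chosen path. Hence, for every measurable $A$,

$$E[w\mathbf 1_A(\vartheta)\mid x]=\int_A\pi(\theta)\bar p(x\mid\theta)\,d\theta,\qquad\bar p(x\mid\theta)=E[\hat p(x\mid\theta)\mathbf 1_S(\theta)].$$

Call a nested chain of $R$ cubes *bad* if one of them has $W_Q>M$. By Lemma 7.3, the chain containing a given $\theta$ is bad with probability at most $\beta$. Step 2 of Section 7.4 then gives $P(\theta_0\notin S)\le2\beta$. With Lemma 7.4 we obtain

$$\iint\pi\,|\bar p-p|\,d\theta\,dx\le3\beta.\tag{12}$$

Whether a given chain is bad does not depend on $x$, and $\hat p$ integrates to one in $x$. The same path identity therefore gives

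$$\int E[w\mathbf 1_{\rm bad}\mid x]\,dx\le\beta.\tag{13}$$

*Step 2: the weight of a chain that is not bad.* On such a chain, every $\theta\in S_r$ satisfies $|b_j(\theta)-x_j|\le C(h_r^s\vee v_j^{-1})$. Since $h_{r+1}\ge h_r^s/4$, Lemma 7.1 gives

$$n_r\le C\prod_{j\le d}\Big(1\vee\frac{h_r\wedge v_j^{-1}}{h_{r+1}}\Big)=C\,\frac{\Phi(0,h_{r+1})}{\Phi(0,h_r)}.$$

As $h_*^s\le M/v_j$, the same lemma gives $\operatorname{vol}(S_R)\le C\prod_{j\le d}(h_*\wedge v_j^{-1})$. Moreover $\pi\hat p\le C\prod_{j\le k}v_j$, and

$$\Phi(0,h_*)\prod_{j\le d}(h_*\wedge v_j^{-1})=\prod_{j\le d}v_j^{-1}.$$

Multiplying these bounds gives $w\le C^RV$. If $\bar w$ is the average of the $J$ weights, it follows that

$$E\big[\,|\bar w-E(w\mid x)|\ \big|\ x\big]\le C^RVJ^{-1/2}+2E[w\mathbf 1_{\rm bad}\mid x].\tag{14}$$

*Step 3: the final selection.* Let $\bar w_A$ be the average of $w\mathbf 1_A(\vartheta)$ over the descents. Given the descents, the probability that the output lies in $A$ differs from $\bar w_A/p(x)$ by at most $|\bar w-p(x)|/p(x)$. This remains true if $\bar w=0$. Therefore

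$$p(x)\,\mathrm{TV}\big(\mathcal L_x,\Pi(\cdot\mid x)\big)\le E\big[\,|\bar w-E(w\mid x)|\ \big|\ x\big]+2\int\pi\,|\bar p-p|\,d\theta.\tag{15}$$

Let $X$ be the set of $x$ such that $\|D(x-b(\theta))\|\le M$ for some $\theta$. Then $P(x\notin X)\le\beta$, and the first $d$ coordinates are bounded on $X$. Once they are fixed, Assumption 2 confines $\theta$ to a set of diameter at most $2LM/v_d$. Each remaining $x_j$ then lies in an interval of length at most $C/v_d+2M/v_j\le C/v_j$. Thus $\operatorname{vol}(X)\le C/V$.

Integrating (15) over $X$ and using (12)–(14), the conditional error is at most $9\beta+C^RJ^{-1/2}$. Take $J=\lceil C^{2R}/\beta^2\rceil$ and add $P(\Omega_M^c)\le\beta$. The total error is at most $\delta$.

The algorithm makes at most $2+JRqm$ calls. On $\Omega_M$, (11) bounds this by $C\{\log(ev_1)\}^C$. $\square$

### 7.6 Proof of Lemma 7.1

Each $b_j$ is Lipschitz with constant $dL$. The image of $A$ under $(b_1,\dots,b_d)$ therefore lies in a box with sides $C(h\wedge t_j)$. Cover this box by $C\prod_j\{1\vee(h\wedge t_j)/h'\}$ sets of diameter at most $h'$. By Assumption 2, the preimage of each has diameter at most $Lh'$, so it meets at most $(L+2)^d$ cubes of side $h'$. For the volume bound, multiply the count by $(h')^d$ and let $h'\to0$. $\square$

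### 7.7 Proof of Lemma 7.2

We have $v_j\sigma_j=|Z_j-Z_j'|$, where $Z$ and $Z'$ are independent with the same law. Assumption 3 controls the upper tail.

For the lower tail, let $I$ be an interval of length $2/M$. Its translates by $3i/M$, for $0\le i<K$, are disjoint, so one of them has probability at most $1/K$. Assumption 4 gives $P(Z_j\in I)\le1/K+\omega(3K/M)$. Take $K=\lceil\sqrt M\rceil$, condition on $Z_j'$, and sum over $j$. $\square$

### 7.8 Proof of Lemma 7.3

Let $I_Q$ be the interpolation operator and $\Lambda$ its operator norm for the supremum norm, which does not depend on $Q$. It reproduces polynomials of degree at most $\underline s$. Taylor's theorem therefore gives $|I_Qb_j-b_j|\le C_0h^s$ on $Q$. Writing $\bar Z$ for the noise averages at the nodes, we have

$$\hat b_Q-b=(I_Qb-b)+D^{-1}I_Q\bar Z,\tag{16}$$

which proves the first claim. The moment bound follows from Jensen's inequality and a sum over the nodes. Finally, $\|E_\theta Z\|\le L$ and $E_\theta Z_j^2\le L$, so the last bound follows from Chebyshev's inequality. $\square$

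### 7.9 Proof of Lemma 7.4

Let $h$ be the side of $Q$, and let $Z^1,\dots,Z^m$ be the noise vectors at $\theta_Q$. Let $K$ be the uniform density on $\prod_j[-\epsilon v_j\sigma_j,\epsilon v_j\sigma_j]$, and put $\hat f=m^{-1}\sum_iK(\cdot-Z^i)$. In the variable $D(x-b(\theta))$, the density (4) becomes $\hat f(\cdot-\Delta)$, where

$$\Delta=D\{(\hat b_Q-b)(\theta)-(\hat b_Q-b)(\theta_Q)\}.$$

Since $E\hat f=K*f(\cdot\mid\theta_Q)$, translation invariance and Assumption 4 bound the $L^1$ error by

$$\|\hat f-E\hat f\|_{L^1}+\min\{2,\ \omega(\epsilon M+\|\Delta\|+h)\}.\tag{17}$$

Consider the second term. We have $h\le\epsilon^{1/s}$ and $v_jh^s\le\epsilon M$. By the Cauchy–Schwarz inequality and Assumptions 3 and 4, the means of $Z$ at two nodes differ by at most $\sqrt{2L\omega(h)}$. Interpolation reproduces constants, so (16) gives

$$E\|\Delta\|\le2C_0\epsilon M+2\Lambda\Big\{\sqrt{2L\omega(\epsilon^{1/s})}+\sqrt{qkL/m}\Big\}.$$

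We can therefore fix $\epsilon\in(0,1/M)$ so that the second term of (17) has mean at most $\beta/2$ for all large $m$.

For the first term, split the integral at the boundary of $[-2u,2u]^k$, where $u\ge1$. Using the Cauchy–Schwarz inequality inside this box and Assumption 3 outside it,

$$E\|\hat f-E\hat f\|_{L^1}\le(4u)^{k/2}\Big(\frac{M}{2\epsilon}\Big)^{k/2}m^{-1/2}+\frac{2L}{u^{d+1}}.$$

Choosing $u$ and then $m_0$ large makes this at most $\beta/2$. $\square$

### 7.10 Proof of Lemma 7.5

The case $v_1=1$ is trivial, so let $v_1>1$. The function $\Phi(a,h)$ is continuous, nondecreasing in $a$, and strictly decreasing in $h$ wherever it exceeds one. It equals one at $h=1$ and tends to infinity as $h\to0$.

For $t>1$ we may therefore set $g_0=1$ and define $g_r(t)$ by $\Phi(g_{r-1}^s,g_r)=t$. Each $g_r$ is continuous in $t$. Since $g_1=t^{-1/d}<g_0$, induction shows that the sequence is nonincreasing. Also $g_r\ge g_{r-1}^st^{-1/d}$. Thus $g_R(t)$ tends to $1$ as $t\downarrow1$ and to $0$ as $t\to\infty$, and some $t$ gives a ladder.

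Now take any ladder $(g_r)$ with constant value $t$. If another ladder $(h_r)$ had all its values below $t$, monotonicity would give $h_r>g_r$ successively for $r=1,\dots,R$. This contradicts $h_R=g_R$, so $t=N_R$. Clearly $N_R\ge N_\infty$. If $g_r>g_{r-1}^s$ for some $r$, then

$$N_R=\Phi(0,g_r)\le\Phi(0,g_R)=N_\infty.$$

The formula for $N_1$ is immediate. For (2), let $t$ be its right side and put $g_r=g_{r-1}^st^{-1/d}$. This is a ladder with $g_{r-1}^s\ge g_R\ge1/v_d$, so its value is constantly $t$.

For (3), put $h_1=N_\infty^{-1/d}$ and $h_r=h_{r-1}^s\vee v_1^{-1/s}$ for $r\ge2$. The first round costs $N_\infty$, and each later round costs $\Phi(0,h_r)\le N_\infty$. The condition in (3) ensures that $h_R=v_1^{-1/s}$. $\square$

### 7.11 Proof of Lemma 7.6

Take $Z$ standard Gaussian and $b_j=0$ for $j>d$. These last coordinates carry no information, so we may suppose $k=d$. We call the randomization of the method, together with the noise in its simulations, the *seed*. Put $\beta=(1-\delta)/6$ and $\rho=\beta/(2dL)$, and choose $M\ge1$ with $P(\|Z\|>M)\le\beta$.

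*Step 1: a random model.* For $1\le r\le R$, the cubes of side $\ell_r$ form *layer* $r$. Write $Q_r(\theta)$ for the one containing $\theta$. The *core* of a cube $Q$ in this layer is the concentric box of side $(1-2\rho2^{-r})\ell_r$.

Choose a smooth function $\psi_{r,Q}$ with values in $[0,1]$ that equals one on the core and is supported in the interior of $Q$. We can arrange that its derivatives of order $i\le\lceil s\rceil$ are bounded by $C(\rho2^{-r}\ell_r)^{-i}$. With $\xi_0$ and all $\xi_{r,Q}$ independent and uniform on $[-1,1]^d$, set

$$b(\theta)=\theta+\xi_0+\sum_{r=1}^Ra_r\sum_{Q\text{ in layer }r}\psi_{r,Q}(\theta)\,\xi_{r,Q}.$$

Within one layer the supports are disjoint. Interpolating between the derivative bounds of orders $\underline s$ and $\underline s+1$, we see that layer $r$ has Hölder norm at most

$$Ca_r(\rho2^{-r}\ell_r)^{-s}=C\rho^{-s}(2^sc_1)^r.$$

Choose $c_1$ so that these bounds sum over $r\ge1$ to at most $1/(2d)$. Then $b(\theta)-\theta$ is Lipschitz with constant $1/2$, and every realization belongs to $\mathcal M(v)$. Since the inverse of $b$ is Lipschitz with constant $2$, the marginal density of $x$ given $b$ is at most $2^dL$.

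We bound the risk averaged over $b$. Let $G$ be the event that the observed noise has norm at most $M$ and that $\theta_0$ lies in a core in every layer. Then $P(G^c)\le2\beta$. When the observed noise has norm at most $M$, $x$ lies in $X=[-3-M,3+M]^d$. The density of $x$ given $b$ and $\theta_0=\theta$, restricted to that event, is at most

$$p_b^\circ(x\mid\theta)=\prod_{j\le d}v_j\mathbf 1\{|x_j-b_j(\theta)|\le M/v_j\}.$$

Write $E'$ for expectation over $b$ and the seed, under their unconditional laws, with the input $x$ held fixed.

We use the following *locality* property. Changing $\xi_{r,Q}$ changes $b$ only inside $Q$. For fixed $x$ and seed, it therefore does not change the run up to and including the choice of the first list that contains a point of $Q$. If there is no such list, it does not change the output.

*Step 2: the method must visit the right cube.* Let $H$ be the event that some call is made in $Q_R(\theta_0)$. Let $A$ be the set of $\theta$ that lie in the core of an unvisited cube of layer $R$ and satisfy $|x_1-b_1(\theta)|\le M/v_1$. Given $b$, $x$ and the seed, $\theta_0$ follows the posterior. Hence

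$$E\,\Pi(A\mid x)=P(\theta_0\in A)\ge1-2\beta-P(G\cap H).$$

Now fix $x$ and a cube $Q$ of layer $R$. By locality, the event that $Q$ is unvisited does not depend on $\xi_{R,Q}$, and on that event neither does $\widehat\Pi$. For $\theta$ in the core of $Q$, averaging over $\xi_{R,Q}$ alone makes $b_1(\theta)$ uniform on an interval of length $2a_R$. Therefore

$$E'\,\widehat\Pi(A\cap Q)\le\frac{M}{a_Rv_1}\,E'\,\widehat\Pi(Q).$$

Sum over $Q$ and integrate over $x\in X$, using the bound $2^dL$ on the marginal density. This gives $E\,\widehat\Pi(A)\le\beta+C/(a_Rv_1)$. The average risk is thus at least

$$1-3\beta-\frac{C}{a_Rv_1}-P(G\cap H).\tag{18}$$

*Step 3: case (i).* For every $b$, every $x$ and every cube $Q$ of layer $R$, Lemma 7.1 gives

$$\int_Q\pi(\theta)p_b^\circ(x\mid\theta)\,d\theta\le C\prod_{j\le d}(1\wedge v_j\ell_R)=\frac{C}{\Phi(0,\ell_R)}.$$

Given $b$, $x$ and the seed, at most $N$ cubes are visited. Integrating over $x\in X$ gives $P(G\cap H)\le CN/\Phi(0,\ell_R)$.

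*Step 4: case (ii).* For $r\ge2$, let $F_r(\theta)$ be the event that no call of rounds $1,\dots,r-1$ lies in $Q_{r-1}(\theta)$, while some call of round $r$ lies in $Q_r(\theta)$. Let $F_1(\theta)$ be the event that a first-round call lies in $Q_1(\theta)$.

On $H$, consider the least $r$ for which a call of rounds $1,\dots,r$ lies in $Q_r(\theta_0)$. Since the cubes are nested, $F_r(\theta_0)$ occurs. Thus $H\subset\bigcup_rF_r(\theta_0)$.

Fix $x$, and fix a point $\theta$ that lies in a core in every layer. Let $\xi=\xi_{r-1,Q_{r-1}(\theta)}$ if $r\ge2$, and $\xi=\xi_0$ if $r=1$. The event $F_r(\theta)$ does not depend on $\xi$. For $r\ge2$ this follows from locality, and for $r=1$ it holds because the first list depends only on $x$ and the seed.

The vector $b(\theta)$ equals $a_{r-1}\xi$ plus terms that do not involve $\xi$. The average of $p_b^\circ(x\mid\theta)$ over $\xi$ alone is therefore at most

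$$\prod_{j\le d}v_j\Big(1\wedge\frac{M}{a_{r-1}v_j}\Big)\le\frac{M^d}{\prod_{j\le d}(a_{r-1}\vee v_j^{-1})}.$$

In every run, the set of $\theta$ for which $F_r(\theta)$ occurs has volume at most $N\ell_r^d$. Consequently,

$$P\big(G\cap F_r(\theta_0)\big)\le\frac{LM^d}{\prod_{j\le d}(a_{r-1}\vee v_j^{-1})}\int_XE'\!\int_\Theta\mathbf 1_{F_r(\theta)}\,d\theta\,dx\le\frac{CN\ell_r^d}{\prod_{j\le d}(a_{r-1}\vee v_j^{-1})}.$$

Summing over $r$ bounds $P(G\cap H)$.

In both cases, the last two terms of (18) are each at most $Cc_2$, where $C$ does not depend on $R$ or $v$. Choose $c_2$ so that $Cc_2\le\beta$. The average risk is then at least $1-5\beta>\delta$, so some realization of $b$ has risk greater than $\delta$. $\square$
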